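# Modulo Sampling Without Amplitude Bits: Sharp Recovery Guarantees From Folding Information Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—Besides its quantized folded samples, a modulo analog-to-digital converter (ADC) can output one bit per sample that tells whether a fold occurred. This bit reveals neither the direction of the fold nor the level crossed, and it has served as an aid for unfolding. We show that it can replace the amplitude samples. The fold instants alone determine every bandlimited signal that folds faster than four times the Nyquist rate, up to sign and offset. They determine almost every signal that folds faster than the Nyquist rate. Both constants are sharp. We then give a recovery method for the clocked bit stream that uses no amplitude bits and no dither. Let the modulo threshold be of order $1/\mathrm{OF}$, where $\mathrm{OF}$ is the oversampling factor. The squared error is then $\mathcal O(\mathrm{OF}^{-3})$ for every input without long silences, and the mean squared error (MSE) is $\mathcal O(\mathrm{OF}^{-4})$ after averaging over arbitrarily small changes of the input. The latter order is optimal: neither a different threshold for the folding bits nor a fixed number of amplitude bits at the same threshold improves it.

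**Index Terms**—Modulo ADC, folding information, level crossings, quantization, weak and strong signals.

## I. Introduction

An ADC with a fixed number of bits must divide them between range and resolution. Modulo sampling eases this conflict by folding the input into a short interval $[-\lambda,\lambda)$ before quantization [2], [3]. A digital algorithm then has to undo the folds, which is difficult when the quantizer is coarse.

The folding circuit can help. In the prototype of Shah, Mulleti and Eldar [4], one OR gate merges the outputs of the two comparators into a *1-bit folding information* signal. Bernardo, Shah and Eldar [1] analyzed this architecture with a dithered $b$-bit quantizer. For $b>3$ and $\mathrm{OF}>3$ they give the MSE $\lambda^2/(\mathrm{OF}(2^b-2)^2)$, which is $\mathcal O(\mathrm{OF}^{-3})$ when $\lambda$ is of order $1/\mathrm{OF}$. They ask for guarantees with a 1-bit quantizer. Bernardo [5] accounts for spectral leakage and for noise terms omitted in [1], and obtains a stricter condition on $b$. Nair, Lehtomäki and Atzeni [6] reach $b=1$ by also recording the direction of each fold. They note that the case of the unsigned bit was left open.

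In these works the signal is read from the amplitude samples, and the folding bit only assists. We ask how much the folding bit says by itself. Recovery from crossings of a *known* level or waveform is classical [8]–[11], and so is recovery from unsigned samples [12]. Here, however, no event carries a level or a direction, so the number of possible readings grows exponentially with time. Our contributions are as follows.

1. We find the fold rate above which the fold instants determine a bandlimited signal. It is **four times the Nyquist rate** for all signals and **the Nyquist rate** for almost all signals. Stationary Gaussian inputs undergo a sharp transition at the Nyquist rate.
2. We recover the input from the clocked folding bits with **no amplitude bits**. For persistent inputs and large $\mathrm{OF}$, this answers the question of [1] with $b=0$. The $\mathrm{OF}^{-3}$ law holds for each such input without dither, and the average error improves to $\mathrm{OF}^{-4}$.
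3. We prove matching lower bounds. In this regime, a fixed number of amplitude bits changes the optimal MSE by at most a constant factor.

Section II gives the model and the recovery method, and Section III states the guarantees. Section IV treats weak and strong signals, Section V gives examples, and Section VI concludes. Proofs are in the appendices.

*Notation:* We write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. A subset of $\mathbb R$ is *separated* if the distances between its points are bounded below. The letters $c,C$ denote positive constants that may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$.

## II. Problem Setup and Proposed Recovery Method

### A. Modulo ADC Without Amplitude Samples

Time is measured in Nyquist intervals, so all spectra lie in $[-\pi,\pi]$. Let $\mathcal B_m$ be the set of entire functions that are real on $\mathbb R$ and satisfy
$$|f(z)|\le m(1+|z|)^m e^{\pi|\operatorname{Im}z|}.$$
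The class $\mathcal B=\bigcup_m\mathcal B_m$ consists of the bandlimited signals of at most polynomial growth. It includes bounded signals and the paths of stationary bandlimited Gaussian processes.

Put $\Delta=2\lambda$ and $N=\mathrm{OF}$. The *folds* of $f$ are the points of
$$X(f)=\{t\in\mathbb R: f(t)\in(2\mathbb Z+1)\lambda\}.$$
The converter outputs only the *flags*: $c[n]=1$ if the cell $(n/N,(n+1)/N]$ contains a fold, and $c[n]=0$ otherwise. As in [1], folding is ideal.

The signals $\pm f+k\Delta$, $k\in\mathbb Z$, have the same folds as $f$. We call $f$ *identifiable* if no other element of $\mathcal B$ has the fold set $X(f)$.

### B. Fold Rates and Active Signals

For $Y\subset\mathbb R$, define
$$d(Y)=\inf_{a<b}\ \liminf_{R\to\infty}\frac{\#(Y\cap[aR,bR])}{(b-a)R}.$$
The *fold rate* $D(f)$ is the supremum of $d(Y)$ over separated sets $Y\subset X(f)$. It counts the folds that some finite clock can resolve. The *upper fold rate* is
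$$D^+(f)=\limsup_{R\to\infty}\frac{\#(X(f)\cap[-R,R])}{2R}\ \ge D(f).$$
In these units the Nyquist rate is $1$.

Uniform error bounds require an input that keeps moving. Let $\mathcal A=\mathcal A(\kappa,L)$ be the set of $f\in\mathcal B$ with $\|f\|_\infty\le1$ such that $\max_I|f'|\ge\kappa$ on every closed interval $I$ of length $L$. We call these signals *active*. The class is invariant under shifts and negation, and it is compact under locally uniform convergence. Every nonconstant periodic or almost periodic signal in $\mathcal B$ with $\|f\|_\infty\le1$ is active for some $\kappa,L>0$.

### C. Signal Recovery From the 1-Bit Folding Information

Fix $\gamma_0>0$ and suppose that $\gamma:=\Delta N\ge\gamma_0$. The thresholds used in [1] satisfy this with $\gamma_0=2$. A cell may contain several folds. After enlarging $L$, we may assume $L\ge4/\gamma_0$.

An interval is *$\mu$-regular* for $f$ if $\mu\le|f'|\le\gamma_0-\mu$ and $|f''|\ge\mu$ on it. Define
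$$\Phi_g(t)=\int_0^t\min(|g'(\tau)|,\gamma)\,d\tau .$$
The next lemma shows that counting flags locates regular intervals.

**Lemma 1.** *There are $\ell,\Delta_0\in(0,1]$, $\mu\in(0,\kappa/2)$ and a finite dictionary $\mathcal D\subset\mathcal A$, depending only on $\kappa,L,\gamma_0$, with the following properties.*

*(i) Each $g\in\mathcal A$ has a $2\mu$-regular interval $I_g\subset[0,L]$ of length $\ell$.*

*(ii) Let $\Delta\le\Delta_0$, $f\in\mathcal A$ and $t_0\in\mathbb R$. Suppose that $g\in\mathcal D$ minimizes*
$$\sup_{0\le t\le2L}\Big|\Phi_g(t)-\Delta\sum_{t_0\le n/N<t_0+t}c[n]\Big|. \tag{1}$$
*Then, for one sign $s$, the first and second derivatives of $g$ are within $\mu$ of those of $sf(t_0+\cdot)$ on $[0,2L]$.*

*Proof:* See Appendix A.

The recovery method has three stages.

1. **Directions.** For each $i\in\mathbb Z$, minimize (1) with $t_0=iL$ to obtain $g_i$. Flip signs successively so that the derivatives of neighboring functions $g_i(\cdot-iL)$ agree within $2\mu$ where their windows overlap. Since $2\kappa-2\mu>2\mu$, they then all approximate $sf'$ for one global sign $s$. The interval $I_i=iL+I_{g_i}$ is $\mu$-regular for $f$, and the direction of $sf$ on it is known.

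2. **Linear feasibility.** A cell inside $I_i$ contains at most one fold. Sum the flags along $I_i$, with the known direction as sign, to obtain integers $z_i[n]$. Find a bounded $g\in\mathcal B$ and real numbers $q_i$ with
$$q_i+z_i[n]\le \frac{g(n/N)}{\Delta}-\frac12\le q_i+z_i[n]+1\qquad(n/N\in I_i). \tag{2}$$
The system is feasible, because $g=sf$ satisfies it with certain integers $q_i=k_i$.

3. **Rounding.** Round each difference $q_{i+1}-q_i$ to the nearest integer. Fix the $q_i$ to have these rounded differences and $q_0=0$. Solve (2) again, and call the solution $\hat f$.

## III. Recovery Guarantees and Computational Complexity

### A. Identifiability From the Fold Instants

We begin with exact fold instants and an arbitrary threshold $\lambda>0$. If the level of each fold were known, any fold rate above $1$ would suffice. The first theorem gives the worst-case price of not knowing it.

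**Theorem 1.** *Every nonconstant $f\in\mathcal B$ with $D^+(f)>4$ is identifiable. There is a signal with $D(f)=D^+(f)=4$ that is not identifiable.*

*Proof:* See Appendix B and Example 1.

For typical signals there is no price. We express this by prevalence, in the sense of Hunt, Sauer and Yorke [16]. For an integer $J\ge3$, let
$$\varphi_J(t)=\operatorname{sinc}^2\frac{t}{2J}+\operatorname{sinc}^2\frac{t+J}{2J}.$$
Let $W_J$ be the space of products $\varphi_JQ$, where $Q$ is a real trigonometric polynomial with frequencies $\pi j/J$, $|j|\le J-2$. This is a finite-dimensional space of finite-energy signals with spectra in $[-\pi+\pi/J,\pi-\pi/J]$.

**Theorem 2.** *For every $\delta>0$ there is $J$ such that, for every $f_0\in\mathcal B$ and Lebesgue-almost every $u\in W_J$,*
$$D(f_0+u)>1+\delta\quad\Longrightarrow\quad f_0+u\text{ is identifiable.}$$
*At fold rate exactly $1$, identifiability fails on a nonempty set of bounded signals that is open in the supremum norm.*

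*Proof:* See Appendix C and Example 2.

The competing signal is not assumed to be typical, and it may assign levels to the folds in uncountably many ways. The proof uses the fact that only exponentially many assignments are visible in a finite window. An ambiguity of positive measure must therefore survive perturbation in all but boundedly many directions. We choose these directions to be modulations of one narrowband function. This forces the ratio of the derivatives of the two signals to be essentially narrowband, and then constant.

**Corollary 1.** *Let $F$ be a centered stationary Gaussian process. Suppose that its spectral density is bounded, vanishes outside $[-\pi,\pi]$, and is bounded away from zero on compact subsets of $(-\pi,\pi)$. Put $\sigma_0^2=\mathbb EF(0)^2$, $\sigma_1^2=\mathbb EF'(0)^2$ and*
$$D_0=\frac{\sigma_1}{\pi\sigma_0}\sum_{k\in\mathbb Z}\exp\Big(-\frac{(2k+1)^2\lambda^2}{2\sigma_0^2}\Big). \tag{3}$$
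*Then $F$ is identifiable with probability one if $D_0>1$, and with probability zero if $D_0<1$.*

*Proof:* See Appendix D.

The substance of the corollary is its first half. The second half is an application of Beurling–Malliavin theory and would hold even with known levels.

### B. MSE Guarantee Without Amplitude Bits

We now return to clocked flags. Since there is no dither, the average in the MSE is taken over the input. Let
$$f_\theta=f_0+a\psi+T,\qquad \psi(t)=\operatorname{sinc}^2(t/2), \tag{4}$$
where $T$ is a real trigonometric polynomial with frequencies $0,\pi/3,2\pi/3,\pi$. The vector $\theta$ consists of $a$ and the seven coefficients of $T$, and is uniform on $[-r,r]^8$. The signal $f_0$ and the radius $r>0$ are arbitrary, provided that every $f_\theta$ lies in $\mathcal A$. The recovery method knows neither $f_0$ nor $r$.

**Theorem 3.** *There are $\Delta_0,C>0$, depending only on $\kappa,L,\gamma_0$, such that the following hold whenever $\Delta\le\Delta_0$ and $\Delta\cdot\mathrm{OF}\ge\gamma_0$.*

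*(a) For every $f\in\mathcal A$, the method of Section II-C succeeds, and there are a sign $s$ and an integer $k$ with*
$$\|\hat f-sf-k\Delta\|_\infty^2\le C\min(\lambda^3,\mathrm{OF}^{-2}).$$

*(b) For the input (4), with $s$ and $k$ as in (a),*
$$\sup_{t\in\mathbb R}\ \mathbb E\,|\hat f(t)-sf_\theta(t)-k\Delta|^2\le C_r\frac{\lambda^2}{\mathrm{OF}^2},$$
*where $C_r$ also depends on $r$.*

*Proof:* See Appendix E.

A sample that lies very close to a folding level makes one of the inequalities (2) almost tight. Curvature forces some samples to come within $\mathcal O(\lambda^{3/2})$ of a level. This step adapts the argument of Bambah and Chowla [17] for gaps between sums of two squares. For typical inputs, the closest approach is $\mathcal O(\lambda/\mathrm{OF})$.

Reconstruction from such consistency constraints is due to Thao and Vetterli [13]; see also [15]. In those works the quantization cell of each sample is observed and the step size is fixed. Here the cells are not observed, and the step may shrink with the clock period.

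### C. Optimality

For any estimator, define
$$\mathrm{MSE}=\mathbb E\min_{s=\pm1,\ k\in\mathbb Z}\int_0^1|\hat f-sf_\theta-k\Delta|^2\,dt .$$

**Theorem 4.** *Let the input be (4), with $\Delta\le1$ and $\mathrm{OF}\ge1$. There is $c>0$, depending only on $\kappa,L,r$, such that the following hold even for estimators that know $f_0$.*

*(a) Every estimator based on the flags has $\mathrm{MSE}\ge c\max(\lambda,1/\mathrm{OF})^2/\mathrm{OF}^2$.*

*(b) Suppose that the estimator also receives the folded samples, quantized into $2^b$ intervals after adding any dither that is independent of the input. Then $\mathrm{MSE}\ge c\,4^{-b}\lambda^2/\mathrm{OF}^2$, even if the dither is known.*

*Proof:* See Appendix F.

The proof counts threshold crossings, in the spirit of [14]. By Theorems 3 and 4, the best MSE obtainable from the flags, over all thresholds $\lambda\le1/2$, is $\Theta(\mathrm{OF}^{-4})$. It is attained at $\lambda\asymp1/\mathrm{OF}$, the scaling proposed in [1]. The table compares the guarantees.

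| Result | Amplitude bits | Flag | Dither | Squared error |
|---|---|---|---|---|
| [1] | $b>3$ | unsigned | yes | $\lambda^2/(\mathrm{OF}(2^b-2)^2)$ |
| [6] | 1 | signed | no | about $\lambda^2/12$ |
| Theorem 3(a), every active input | 0 | unsigned | no | $\mathcal O(\lambda^3)$ |
| Theorems 3(b) and 4, average | 0 | unsigned | no | $\Theta(\lambda^2/\mathrm{OF}^2)$ |

*Remark:* The inputs in [1] decay at infinity and fold only finitely often, so the flags alone cannot suffice for that class. Section IV covers such signals when a persistent component is present. Also, amplitude samples permit exponentially small error if $\lambda$ itself is exponentially small [7]. A continuous-time folding circuit would then fold exponentially many times per sample, whereas $\Delta\cdot\mathrm{OF}\ge\gamma_0$ keeps the number of levels crossed per sample bounded.

### D. Computational Complexity

Consider a periodic input whose period $T_0$ is a multiple of $L$ and of $1/N$. Stage 1 takes $\mathcal O(NT_0)$ operations once the dictionary is tabulated. In Stages 2 and 3, $g$ may be taken to be a trigonometric polynomial. Each stage is then a linear program with $\mathcal O(T_0)$ unknowns and $\mathcal O(NT_0)$ inequalities, so no search over individual fold directions is needed. The dictionary does not depend on $\mathrm{OF}$ or $T_0$. It is obtained by compactness, as are the constants in Theorem 3, and it may be large.

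## IV. Case Study: Simultaneous Acquisition of Weak and Strong Signals

In [1], a strong component is an obstacle to acquiring a weak one. Here it generates the folds, and the weak component is read from their displacement.

Let $f=\alpha_1f_1+\alpha_2f_2$ with $\|f\|_\infty\le1$ and $\alpha_1,\alpha_2>0$. The signals $f_i\in\mathcal B$ are bounded, with spectra in disjoint compact symmetric sets $\mathcal F_i$ that do not contain $0$. Choose a real Schwartz filter $K_i$ whose frequency response is $1$ near $\mathcal F_i$, and $0$ near the other band and near $0$.

**Corollary 2.** *Suppose that $\alpha_1f_1\in\mathcal A(\kappa,L)$ and $\lambda=1/(\mathrm{OF}-2)$. For sufficiently large $\mathrm{OF}$, the flags alone yield an estimate $\hat f$ such that, for one sign $s$,*
$$\frac{\|K_i*\hat f-s\alpha_if_i\|_\infty^2}{\alpha_i^2}\le\frac{C}{\alpha_i^2\,\mathrm{OF}^3},\qquad i=1,2.$$
*The constant and the required $\mathrm{OF}$ depend only on $\kappa$, $L$ and the filters.*

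*Proof:* See Appendix G.

This is the order obtained in [1, Corollary 1] with $b>3$ and dither. The weak signal may have finite energy, and it may be far smaller than $\lambda$. If the strong component is a known pilot tone, it also reveals $s$.

## V. Examples

The following examples are evaluated in closed form.

**Example 1 (rate four).** Let $f=\sqrt{10}\,\lambda\cos\pi t$ and $g=\sqrt{10}\,\lambda\sin\pi t$. Since $f^2+g^2=10\lambda^2$, we have $|f|=\lambda$ exactly when $|g|=3\lambda$, and the same with $f$ and $g$ exchanged. No other level is reached. The two signals therefore share their folds, of which there are eight in each period of length $2$. Yet $g\ne\pm f+k\Delta$.

**Example 2 (rate one).** Let $f\in\mathcal B$ be uniformly close to $\lambda(1+\sin\pi t)$. By Bernstein's inequality the derivatives are close as well. So $f$ meets only the level $\lambda$, and does so exactly once near each integer. Its fold rate is $1$, and $(f+\lambda)/2$ has the same folds.

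**Example 3 (flat spectrum).** For a flat spectral density, $\sigma_1/\sigma_0=\pi/\sqrt3$. Poisson summation in (3) places the transition at $\lambda\approx0.72\,\sigma_0$. Below this threshold, the fold instants almost surely determine the entire path, up to sign and offset.

## VI. Conclusion

For persistent inputs, the folding information of a modulo ADC is a complete measurement by itself. Its critical rate is four times the Nyquist rate for all signals and the Nyquist rate for almost all signals. With a finite clock, it achieves the optimal order $\mathrm{OF}^{-4}$ without an amplitude quantizer. We have not treated comparator noise, explicit constants at moderate $\mathrm{OF}$, or the critical case $D_0=1$.

## Appendix A: Proof of Lemma 1

(i) Let $g\in\mathcal A$. The mean value theorem gives a point of $(0,L)$ where $|g'|\le\gamma_0/2$. Neither $g'$ nor $g''$ vanishes identically, because $g$ is bounded and nonconstant. Hence
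$$\max_{[0,L]}\min(|g'|,|g''|,\gamma_0-|g'|)>0.$$
By compactness, this quantity is at least $3\mu$ on $\mathcal A$ for some $\mu\in(0,\kappa/2)$. Bernstein's inequality bounds $g''$ and $g'''$, which gives $\ell$.

(ii) We first show that, as $\Delta\to0$, the scaled count in (1) converges to $\Phi_{f(t_0+\cdot)}(t)$, uniformly in $f$, $t_0$, $\gamma$ and $t\in[0,2L]$. By compactness, it suffices to consider a sequence of translated signals $f_j\to f\in\mathcal A$ with $\gamma_j\to\gamma\in[\gamma_0,\infty]$.

Only finitely many points of $[0,2L]$ satisfy $|f'|\in\{0,\gamma\}$. On a closed interval avoiding them, one of two cases holds for large $j$. Either $|f_j'|>\gamma_j$ and every cell is flagged, or $0<|f_j'|<\gamma_j$ and the flags count the folds. In both cases the scaled count is $\int\min(|f_j'|,\gamma_j)+\mathcal O(\Delta)$.

The remaining intervals have arbitrarily small total length $\tau$. By Hurwitz's theorem, $f_j$ has boundedly many critical points there, and hence at most $\pi\tau/\Delta+\mathcal O(1)$ folds. This proves the convergence.

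Next, suppose that $f,g\in\mathcal A$ and $\Phi_f=\Phi_g$ on $[0,2L]$. Then $|g'|=|f'|$ on $I_f$, so $g'\equiv\pm f'$ by analyticity. By compactness of $\mathcal A\times\mathcal A\times[\gamma_0,\infty]$, there is $\tau>0$ such that $\max_{[0,2L]}|\Phi_f-\Phi_g|\le3\tau$ implies the closeness asserted in (ii).

Let $\mathcal D$ be a finite $\tau$-net of $\mathcal A$ for the seminorm $\int_0^{2L}|f'|$. Choose $\Delta_0$ so that the counting error is at most $\tau$. The minimum of (1) is then at most $2\tau$, so the minimizer has $\Phi_g$ within $3\tau$ of $\Phi_{f(t_0+\cdot)}$. ∎

## Appendix B: Proof of Theorem 1

In Appendices B–D we replace $f$ by $f/\Delta-1/2$, so that the levels are the integers. A *companion* of $f$ is a function $g\in\mathcal B$ with $X(g)=X(f)$. We use the following consequence of the Cartwright–Levinson theorem [18, Lecture 17].

**(Z)** *For fixed $a<b$, a nonzero $h\in\mathcal B$ has at most $(b-a)R+o(R)$ zeros in $[aR,bR]$.*

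Let $g$ be a companion of $f$. Between two consecutive folds, neither function meets an integer. Their increments $p$ and $q$ therefore lie in $\{-1,0,1\}$, and one of $p,\ q,\ p-q,\ p+q$ is zero. By Rolle's theorem, one of
$$f',\qquad g',\qquad f'-g',\qquad f'+g'$$
vanishes strictly between the two folds.

If $D^+(f)>4$, then (Z) forces one of these four functions to vanish identically. The common fold set is discrete and nonempty, so $f$ and $g$ are nonconstant. Thus $g'=\pm f'$. Evaluating at a fold gives $g=\pm f+k$ with $k\in\mathbb Z$. ∎

## Appendix C: Proof of Theorem 2

### A. An Interpolation Lemma

Below, $R\to\infty$ and functions may depend on $R$. For an entire function $w$, write $w\in[a,\sigma,\rho]$ if
$$|w(z)|\le\exp\big(aR+o(R)+\sigma|\operatorname{Im}z|\big)\qquad(|z|\le\rho R).$$

**Lemma 2.** *Let $Y$ be separated and $0\le\sigma<\sigma+\eta<\pi d(Y)$. Suppose that $w\in[a,\sigma,\rho]$ and $|w|\le e^{bR+o(R)}$ on $Y\cap[-\rho R,\rho R]$. Then*
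$$w\in[\max(b,\,a-\eta\rho/8),\ \sigma+\eta,\ \rho/8].$$
*The $o(R)$ term depends only on $Y,\sigma,\eta,\rho$ and the $o(R)$ terms in the hypotheses.*

*Proof:* We use contour interpolation with a Gaussian multiplier, as in [19]. By rescaling, assume that $\rho=1$ and $\sigma+\eta=\pi$. Then $d(Y)>1$.

Cut $[-R,R]$ into equal blocks whose number tends slowly to infinity. Each block contains more points of $Y$ than integers. We can thus choose increasing points $y_k\in Y$, $|k|\le R$, with $h:=1+\max|y_k-k|=o(R)$. Put
$$S(z)=\sin(\pi z)\prod_{|k|\le R}\frac{z-y_k}{z-k}.$$
We claim that, uniformly for $|z|\le3R/4$,
$$|S(z)|=\min\big(1,\min_k|z-y_k|\big)\,e^{\pi|\operatorname{Im}z|+o(R)}. \tag{5}$$

The factors with $|z-k|>2h$ contribute $\mathcal O(h\log(eR/h))=o(R)$ to the logarithm. At most $4h+1$ factors remain. Divide their numerators and denominators by $h$, and order each list by modulus. By separation, the $j$th entry lies between $c(j-1)/h$ and $3$. The product over $j\ge2$ is therefore $e^{\mathcal O(h)}$ in each list. Before the division, the smallest entries equal $\min(1,\min_k|z-y_k|)$ and $\min(1,\operatorname{dist}(z,\mathbb Z))$ up to a factor $3h$. Since $|\sin\pi z|\asymp\min(1,\operatorname{dist}(z,\mathbb Z))e^{\pi|\operatorname{Im}z|}$, (5) follows.

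Fix $z\notin Y$ with $|z|\le R/8$, and let $G(\zeta)=\exp(-\eta(\zeta-\operatorname{Re}z)^2/R)$. Let $\Gamma$ be the rectangle with horizontal sides $\operatorname{Im}\zeta=\pm R/4$. Its vertical sides lie within distance $1$ of $\pm R/2$ and at a distance bounded below from $Y$. The residue theorem gives
$$\frac{w(z)G(z)}{S(z)}=\frac1{2\pi i}\oint_\Gamma\frac{w(\zeta)G(\zeta)}{S(\zeta)(\zeta-z)}\,d\zeta+\sum_{y_k\text{ inside }\Gamma}\frac{w(y_k)G(y_k)}{S'(y_k)(z-y_k)}.$$
For $\zeta=x+iy$ on $\Gamma$, (5) yields
$$\Big|\frac{wG}{S}\Big|\le\exp\Big(aR+o(R)-\eta|y|+\frac{\eta y^2}{R}-\frac{\eta(x-\operatorname{Re}z)^2}{R}\Big)\le e^{(a-\eta/8)R+o(R)}.$$
It also yields $|S'(y_k)|=e^{o(R)}$ and $|S(z)/(z-y_k)|\le e^{\pi|\operatorname{Im}z|+o(R)}$. Since $|G(z)|\ge1\ge G(y_k)$, the lemma follows. ∎

### B. Parameters and Exceptional Sets

Assume $\delta<1$. Choose an integer $M\ge15/\delta$ and set
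$$\eta=\pi/M,\qquad c_0=\eta/8,\qquad \varepsilon=c_0/9,\qquad\rho=\varepsilon/7 .$$
Choose an integer $\nu$ with $\beta:=11/\nu<c_0\rho/24$. Then choose a multiple $J$ of $M$ with
$$2J/M-3>(2M-1)\nu. \tag{6}$$
Identify $W_J$ with $\mathbb R^d$ through its coefficients. It suffices to consider $u$ in a fixed cube. From now on $R$ is an integer. We remove two null sets.

*Transversality.* There is $p$ such that, for almost every $u$ and all large $R$, the function $f=f_0+u$ satisfies
$$\begin{gathered}\operatorname{dist}(f,\mathbb Z)+|f'|\ge R^{-p}\quad\text{and}\quad |f'|+|f''|\ge R^{-p}\quad\text{on }[-R,R],\\ \operatorname{dist}(f(\pm R),\mathbb Z)\ge R^{-p}.\end{gathered} \tag{7}$$
Indeed, $\varphi_J(t)\ge c/(1+t^2)$. For $|t|\le R$, the map $u\mapsto(u(t),u'(t),u''(t))$ thus has a right inverse of norm $R^{\mathcal O(1)}$. At a fixed $t$, either sum in (7) is therefore at most $2\tau$ on a set of $u$ of measure at most $R^{\mathcal O(1)}\tau^2$.

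The first three derivatives of $f$ are bounded by $R^{\mathcal O(1)}$. So if a sum falls below $\tau=R^{-p}$ somewhere, it is at most $2\tau$ at one of $R^{\mathcal O(1)}/\tau$ grid points. Including the endpoint condition, (7) fails on a set of measure at most $R^{\mathcal O(1)-p}$. For large $p$, the Borel–Cantelli lemma applies.

*Thin pieces.* Fix $m$. A *word* is a sequence of at most $9R$ integers with increments in $\{-1,0,1\}$ and first entry of modulus at most $m(1+R)^m$. For large $R$ there are at most $e^{10R}$ words.

Tile $W_J$ by cubes of side $e^{-\varepsilon R}$. Given a tile and a word, the associated *piece* is the set of $u$ in the tile such that $f_0+u$ has a companion in $\mathcal B_m$ whose values at the folds in $[-R,R]$ spell the word. A piece is *thin* if its outer measure is at most $e^{-11R}$ times the volume of its tile.

Within the fixed cube, the union of the thin pieces has outer measure $\mathcal O(e^{-R})$. Hence, for every $m$, almost every $u$ lies in a thin piece for only finitely many $R$.

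Now fix $u$ outside these null sets. Suppose that $f=f_0+u$ has a separated set of folds $Y$ with $d(Y)>1+\delta$, and let $g\in\mathcal B_m$ be any companion. By Theorem 1 we may assume $D^+(f)\le4$. For large $R$, the values of $g$ then spell a word, and the corresponding piece containing $u$ is not thin.

### C. Linearization

Let $u+e^{-\varepsilon R}U$ belong to this piece, so that $U\in[-1,1]^d$. Write its companion as $\tilde g=g+e^{-\varepsilon R}V$. All estimates below are uniform in $U$.

By (7) and the implicit function theorem, the folds $t_i$ of $f$ in $[-R,R]$ correspond in order to the folds $\tilde t_i$ of the perturbed signal, and
$$\tilde t_i-t_i=-e^{-\varepsilon R}\,\frac{U(t_i)}{f'(t_i)}+\mathcal O(e^{-2\varepsilon R+o(R)}).$$
The two words agree, so $\tilde g(\tilde t_i)=g(t_i)$. It follows that $|\tilde g-g|\le e^{-\varepsilon R+o(R)}$ at each $t_i$. Also $\tilde g-g\in[0,\pi,1]$. Since $\varepsilon\le c_0$, Lemma 2 gives
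$$V\in[0,\pi+\eta,1/8]. \tag{8}$$
Cauchy's estimate now bounds $V'$ by $e^{o(R)}$ near $[-R/9,R/9]$. Expanding the identity $\tilde g(\tilde t_i)=g(t_i)$ at $t_i$, we obtain
$$|f'V-g'U|\le e^{-\varepsilon R+o(R)}\quad\text{on }X(f)\cap[-R/9,R/9]. \tag{9}$$

Properties (8) and (9) pass to absolutely convex combinations of the pairs $(U,V)$. The resulting vectors $U$ form a symmetric convex subset of $[-1,1]^d$ of volume at least $e^{-11R}$. By John's theorem, this set contains a centered ellipsoid whose semiaxes have product at least $c\,e^{-11R}$. Every semiaxis is at most $\sqrt d$. For large $R$, all but at most $\nu$ of them are therefore at least $e^{-\beta R}$.

After complexification, we obtain a subspace $W^{(R)}$ of codimension at most $\nu$ in which every unit vector $U$ has a partner $V$ with
$$\begin{gathered}V\in[\beta,\pi+\eta,1/9],\\ |f'V-g'U|\le e^{(\beta-\varepsilon)R+o(R)}\quad\text{on }Y\cap[-R/9,R/9].\end{gathered} \tag{10}$$

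### D. A Narrowband Pair

Consider $U_0=\varphi_JQ$, where $Q$ is a complex trigonometric polynomial with frequencies $\pi l/J$, $|l|\le J/M-2$. The modulations
$$U_j(z)=e^{ij\eta z}U_0(z),\qquad|j|\le M-1,$$
lie in the complexification of $W_J$. Requiring all of them to lie in $W^{(R)}$ imposes at most $(2M-1)\nu$ linear conditions. By (6), there is such a $U_0$ of unit coefficient norm. It satisfies $U_0\in[0,\eta,1]$. Let $V_j$ be the partner of $U_j$.

The function $w_j=V_{j+1}-e^{i\eta z}V_j$ lies in $[\beta,\pi+2\eta,1/9]$. By (10) and (7), it is at most $e^{(\beta-\varepsilon)R+o(R)}$ on $Y\cap[-R/9,R/9]$. Lemma 2 gives $w_j\in[\beta-\varepsilon,\pi+3\eta,1/72]$. Telescoping, and using $2\pi+2\eta<7$, we get
$$|V_0(z)-e^{-ij\eta z}V_j(z)|\le e^{(\beta-\varepsilon)R+7|\operatorname{Im}z|+o(R)}\le e^{\beta R+o(R)}\qquad(|z|\le\rho R).$$
Take $j=-(M-1)$ in the upper half-plane and $j=M-1$ in the lower half-plane. In both cases $|e^{-ij\eta z}|=e^{-(\pi-\eta)|\operatorname{Im}z|}$, and hence
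$$V_0\in[\beta,2\eta,\rho].$$
Consequently, $H=f'V_0-g'U_0$ lies in $[\beta,\pi+2\eta,\rho]$. By (10), Lemma 2 and $c_0\rho<\varepsilon$,
$$|H|\le e^{(\beta-c_0\rho)R+o(R)}\quad\text{on }[-\rho R/8,\rho R/8]. \tag{11}$$

### E. Completion of the Proof

By (7), $f'$ does not vanish at any fold. Consider the intervals between consecutive points of $Y$ that contain no zero of $f'$. By (Z), their left endpoints form a set with $d\ge\delta$.

In each such interval, take the gap between the first two folds. Across this gap, $f$ changes by $\pm1$ and $g$ changes by $0$ or $\pm1$. Cauchy's mean value theorem gives a point $\xi$ in the gap with
$$g'(\xi)/f'(\xi)\in\{-1,0,1\}.$$
Keeping every second point $\xi$ gives a separated set $\Xi$ with $\pi d(\Xi)\ge\pi\delta/2>7\eta$.

For large $R$, every such gap that meets $[-\rho R,\rho R]$ lies in $[-R,R]$. The minimum of $|f'|$ on the gap is attained at a fold or at a zero of $f''$. So (7) gives $|f'(\xi)|\ge R^{-p}$. By (11), one of $V_0$, $V_0-U_0$, $V_0+U_0$ is thus at most $e^{(\beta-c_0\rho)R+o(R)}$ at each point of $\Xi\cap[-\rho R/8,\rho R/8]$.

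Apply Lemma 2, with the set $\Xi$, to
$$\Psi=V_0(V_0^2-U_0^2)\in[3\beta,6\eta,\rho/8].$$
This gives $|\Psi|\le e^{(3\beta-c_0\rho/8)R+o(R)}\to0$ on $[0,1]$. On the same interval, (11) gives
$$\big|f'^3\Psi-U_0^3\,g'(g'^2-f'^2)\big|\le|H|\,e^{2\beta R+o(R)}\to0 .$$
Along a subsequence of $R$, the unit vectors $U_0$ converge to a nonzero entire function. Therefore $g'(g'^2-f'^2)\equiv0$. As in Appendix B, $g=\pm f+k$. ∎

## Appendix D: Proof of Corollary 1

The paths of $F$ lie in $\mathcal B$, and $F$ is ergodic because its spectrum has no atoms. By Rice's formula [20, Ch. 3], the folds have intensity $D_0$. The folds at distance at least $\tau$ from all others have an intensity that tends to $D_0$ as $\tau\to0$. The ergodic theorem therefore gives $D(F)=D^+(F)=D_0$ almost surely.

Each $W_J$ lies in the Cameron–Martin space of $F$, so $F$ and $F+u$ have equivalent laws for $u\in W_J$. By Fubini's theorem, a universally measurable set that meets every translate of $W_J$ in a null set has probability zero. The exceptional set in Theorem 2 is a projection of a Borel set, and hence is universally measurable. This proves the case $D_0>1$. The same argument shows that (7) holds almost surely for some $p$.

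Now let $D_0<1$. Write $n(I)$ for the number of folds in $I$. For bounded $I$, it is at most $1+\operatorname{osc}_IF$ times one plus the number of zeros of $F'$ in $I$. Thus $n(I)$ has all moments [20, Ch. 3].

Let $K$ be the covariance function of $F$. By the second-order Rice formula, the two-point intensity of the folds at lag $t$ is a function of the covariance matrix of $(F(0),F'(0),F(t),F'(t))$. This function is smooth near the block-diagonal limit. For large $t$, the intensity is therefore
$$D_0^2+\mathcal O(|K(t)|+|K'(t)|+|K''(t)|).$$
These three functions are square integrable, so $\operatorname{Var}n([0,R])=\mathcal O(R^{3/2})$.

Apply Chebyshev's inequality and Borel–Cantelli along $R=j^4$, and interpolate by monotonicity. Almost surely $n([0,R])=D_0R+\mathcal O(R^{0.9})$, and likewise on the negative axis. The ordered folds $t_k$, $k\ne0$, thus satisfy
$$\sum_k|1/t_k-D_0/k|<\infty.$$
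By the Beurling–Malliavin theorem in Redheffer's form [21], [22], this condition implies that, for every $\sigma>\pi D_0$, some nonzero $L^2$ function of exponential type at most $\sigma$ vanishes at all $t_k$. Take its real or imaginary part and multiply by a real Schwartz function of small type. This gives a nonzero Schwartz function $v\in\mathcal B$ that vanishes on $X(F)$.

Let $\tau$ be small, and suppose that $(F+\tau v)(t)=k\in\mathbb Z$. By (7) and the rapid decay of $v$, both $F$ and $F+\tau v$ are strictly monotone on an interval about $t$ in which $F$ attains $k$, say at $t'$. Since $v(t')=0$, we get $t=t'$. So $F+\tau v$ is a companion of $F$ for all small $\tau$. At most two values of $\tau$ give a function of the form $\pm F+k$. ∎

## Appendix E: Proof of Theorem 3

Replace $f$ by $sf$, and put $x_n=f(n/N)/\Delta-1/2$. We decrease $\Delta_0$ when needed, which also makes $N\ge\gamma_0/\Delta$ large.

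For an interval $E$, let $G(E)$ be the least $p<1$ such that the samples in $E$ include one with $x_n\in(0,p]$ and one with $x_n\in[-p,0)$, modulo $1$. Set $G(E)=1$ if there is no such $p$. This quantity does not depend on $s$.

### A. Reduction to Close Approaches

There is $C_0$ such that
$$\|h\|_\infty\le C_0\sup_{\bigcup I_i}|h|$$
for all bounded $h$ with spectrum in $[-2\pi,2\pi]$ and all intervals $I_i\subset[iL,(i+1)L]$ of length $\ell$. Otherwise, normalized translates would converge to a nonzero entire function that vanishes on an interval.

Fix an integer $m\ge3$ with $6\pi\ell C_0/m\le1/2$. Cut each $I_i$ into $m$ equal parts $E$, and let $G_i$ be the largest of the numbers $G(E)$.

Let $g$ and $(q_i)$ solve (2), and put $w=(g-f)/\Delta$. At a sample with $x_n\in(0,p]$ modulo $1$, (2) gives $w-(q_i-k_i)\ge-p$. At a sample with $x_n\in[-p,0)$, it gives $w-(q_i-k_i)\le p$. By continuity, each part $E$ contains a point where
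$$|w-(q_i-k_i)|\le G_i. \tag{12}$$
If $G(E)=1$, this holds at every sample in $E$.

Apply the mean value theorem between such points in the first and last of three consecutive parts. Every point of $I_i$ is then within $3\ell/m$ of a point of $I_i$ where $|w'|\le CG_i$.

Now take $h=w'\cdot\operatorname{sinc}(\cdot-t)$. Since $\|h'\|_\infty\le2\pi\|h\|_\infty$, the choice of $m$ bounds $\|h\|_\infty$ by $2C_0$ times the supremum of $|h|$ over these points. Hence
$$|w'(t)|\le C\sup_i\frac{G_i}{1+|t-iL|}. \tag{13}$$

We show below that $G_i\le C\sqrt\Delta$. Then (12) and (13) imply that consecutive values of $q_i-k_i$ differ by $\mathcal O(\sqrt\Delta)<1/2$. The rounding in Stage 3 is thus correct. The second system is feasible, and in it $q_i-k_i$ equals one integer $k$ for all $i$. Applying (12) and (13) to its solution gives
$$|\hat f(t)-f(t)-k\Delta|\le C\Delta\sup_i\frac{G_i}{1+|t-iL|}. \tag{14}$$

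### B. Proof of (a)

Let $E$ be $\mu$-regular and of length $\ell/m$. On $E$, the sequence $x_n$ is monotone and passes at least $c/\Delta$ integers, in steps of at most $\pi/\gamma$. Thus
$$G(E)\le p_0:=\min(1,\pi/\gamma).$$

Extend $x_n$ to the function $x(\tau)=f(\tau/N)/\Delta-1/2$. On $NE$, the second derivative $x''$ has constant sign and $|x''|\asymp1/(\gamma N)$. Over the middle third of $NE$, the slope $x'$ covers an interval of length at least $c/\gamma$. So $x'(\tau_0)=a/q$ at some point $\tau_0$ there, for integers $a$ and $q\asymp\gamma$.

Put $y_j=x(\lceil\tau_0\rceil+qj)-aj$ for $j\ge0$. Modulo $1$, these are sample values. The increments $y_{j+1}-y_j$ have constant sign, and
$$|y_{j+1}-y_j|\asymp\frac{q^2(j+1)}{\gamma N}\asymp(j+1)\Delta .$$
Within $C\Delta^{-1/2}$ steps, $y_j$ moves by more than $2$, and each step is at most $C\sqrt\Delta$. These steps span $\mathcal O(N\sqrt\Delta)$ samples, so they remain in $NE$. Hence $G(E)\le C\sqrt\Delta$. Inserting the two bounds on $G(E)$ into (14) proves (a).

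### C. Proof of (b)

In each window, the parts $E$ come from a fixed finite list determined by $\mathcal D$. The square of the supremum in (14) is at most $\sum_iG_i^2/(1+|t-iL|)^2$. It therefore suffices to prove, for every fixed interval $E$ of length $\ell/m$, that
$$\mathbb P\big(E\text{ is }\mu\text{-regular and }G(E)>p\big)\le C_r(Np)^{-3}. \tag{15}$$
Integrating (15) gives $\mathbb EG_i^2\le C_r/N^2$, and (b) follows.

Here we define $x_n$ from $f_\theta$ itself, and we may assume $p<p_0$. We bound the probability of missing $(0,p]$; the other side is identical. Cut $E$ into five equal parts, and let $E_1,E_2,E_3$ be the first, third and fifth. On $\mathbb R/\mathbb Z$, define
$$\chi=\mathbf 1_{(0,p]}-\frac p{p_0}\mathbf 1_{(0,p_0]},\qquad S_j=\sum_{n/N\in E_j}\chi(x_n).$$

If $E$ is regular, each $E_j$ contains at least $cNp_0$ samples with $x_n\in(0,p_0]$ modulo $1$. This is clear if $p_0=1$. Otherwise, each of the $c/\Delta\asymp Np_0$ integers passed supplies one such sample. So if $(0,p]$ is missed, then $|S_j|\ge cNp$ for $j=1,2,3$.

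Condition on the coefficient $a$ in (4). The uniform law of the coefficients of $T$ is at most $C_r$ times the standard Gaussian law. By Markov's inequality, (15) follows if, for Gaussian coefficients,
$$\mathbb E\,S_1^2S_2^2S_3^2\le C(Np)^3. \tag{16}$$

For $t_j,t_j'\in E_j$, consider the three values $T(t_j)$ and the three divided differences $T[t_j,t_j']$, read as derivatives when $t_j=t_j'$. By trigonometric Hermite interpolation, these six functionals are linearly independent. By compactness and periodicity, their covariance matrix is uniformly positive definite.

Let $h_j,h_j'$ be integers and $n_j/N,n_j'/N\in E_j$. Since $\Delta\le1$, it follows that $\sum_j(h_jx_{n_j}+h_j'x_{n_j'})$ has variance at least
$$c\sum_{j=1}^3\Big[(h_j+h_j')^2+(h_j^2+h_j'^2)\frac{(n_j-n_j')^2}{\gamma^2}\Big].$$
Expand $\chi$ in its Fourier series. The expansion is justified by using Fejér means and dominated convergence. The Gaussian characteristic function bounds the left side of (16) by
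$$\prod_{j=1}^3\ \sum_{n,n'\in NE_j}\ \sum_{h,h'\ne0}|\hat\chi(h)\hat\chi(h')|\,e^{-c(h+h')^2-c(h^2+h'^2)(n-n')^2/\gamma^2}.$$
Use $2|\hat\chi(h)\hat\chi(h')|\le|\hat\chi(h)|^2+|\hat\chi(h')|^2$, and sum over the remaining indices. Each factor is at most
$$CN\sum_{h\ne0}|\hat\chi(h)|^2\Big(1+\frac\gamma{|h|}\Big).$$
We have $\sum|\hat\chi(h)|^2\le p$ and $|\hat\chi(h)|\le2\pi|h|pp_0$. In the last sum, the terms with $|h|>\gamma$ thus contribute at most $2p$. The others contribute at most $Cp^2p_0^2\gamma^3\le Cp$, because $p\le p_0\le\pi/\gamma$. This proves (16). ∎

## Appendix F: Proof of Theorem 4

We compare the outputs for $f_\theta$ and $f_\theta+\tau\psi$, where $0<\tau\le r$. Let $m_n$ be the supremum of $\psi$ on the $n$th cell. Then $\sum_nm_n\le CN$.

Suppose that the two flags differ in cell $n$. Then one of the two signals has no fold there, and it has two properties:

- It varies by at most $\Delta$ on the cell.
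- Its supremum or infimum on the cell is within $\tau m_n$ of a level.

The first property does not involve the constant coefficient of $T$. It has probability at most $C\min(1,\Delta N)$, because one of $\cos(\pi t/3)$ and $\sin(\pi t/3)$ changes by at least $c/N$ across the cell. Given all other coefficients, the constant coefficient produces the second property with probability at most $C\tau m_n/\Delta$. Summing over $n$, we obtain
$$\mathbb P(\text{the flag sequences differ})\le\frac{C\tau N}{\max(\Delta,1/N)} .$$

For (b), condition on the dither. Each quantized sample is a $\Delta$-periodic function of $f(n/N)$ with at most $2^b$ jumps per period. The amplitude sequences therefore differ with probability at most $C\tau N2^b/\Delta$.

Take $\tau=c\max(\Delta,1/N)/N$ in (a), and $\tau=c\,2^{-b}\Delta/N$ in (b), with $c$ small. With probability at least $1/4$, the two outputs coincide and $a\le r-\tau$, so that both inputs belong to the model (4).

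The function $\psi$ is nonconstant on $[0,1]$. By compactness, the signals in $\mathcal A$ are uniformly far from the constants in $L^2[0,1]$. The two inputs are therefore at distance at least $c\tau$ in $L^2[0,1]$, even after any change of sign and offset. When their outputs coincide, the two squared errors sum to at least $c\tau^2$. Integrating over this event gives $\mathrm{MSE}\ge c\tau^2$. ∎

## Appendix G: Proof of Corollary 2

We have $\alpha_1f_1'=K_1*f'$ and $\|f'\|_\infty\le\pi$. Choose $R_0$ with $\pi\int_{|t|>R_0}|K_1|\le\kappa/2$. Wherever $|\alpha_1f_1'|\ge\kappa$, there is a point within distance $R_0$ at which $|f'|\ge\kappa/(2\|K_1\|_1)$. Hence
$$f\in\mathcal A\big(\kappa/(2\|K_1\|_1),\ L+2R_0\big).$$
Apply Theorem 3(a) with $\gamma_0=2$. Convolution with $K_i$ removes the other component and the constant $k\Delta$, and it multiplies the uniform error by at most $\|K_i\|_1$. ∎
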